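# A Piecewise Rational Semismooth Reformulation of Semidefinite Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karush-Kuhn-Tucker (KKT) system of a variational inequality with a semidefinite constraint of order $m\ge2$ is usually written as a semismooth equation by means of the minimum function or the Fischer-Burmeister function. Both contain a matrix square root, and neither can be evaluated by finitely many arithmetic operations. We construct a piecewise rational complementarity function for the semidefinite cone. It is evaluated exactly by $O(m^3\log m)$ arithmetic operations and comparisons on real numbers. It is Lipschitz, strongly semismooth, metrically equivalent to the minimum function with constants independent of $m$, and continuously differentiable except at degenerate complementary pairs. Its merit function is continuously differentiable. Under the strong second-order condition, constraint nondegeneracy and Lipschitz continuity of the derivatives of the data, it gives a locally quadratically convergent Newton method that uses rational operations only and does not need strict complementarity. We also prove that no Lipschitz piecewise rational function metrically equivalent to the minimum function commutes with orthogonal changes of basis. For the $p$-order cones of dimension at least three with $1<p<\infty$ and $p\ne2$, no metrically equivalent piecewise rational function exists at all.

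**Mathematics Subject Classifications.** Primary: 90C33; Secondary: 90C22, 65H10.

**Key words:** complementarity function, generalized Newton method, piecewise rational function, semidefinite programming, variational inequalities

## 1. Introduction

Let $\mathbb S$ be the space of real symmetric matrices of order $m\ge 2$, and let

$$X=\{x\in\Re^n: g(x)\preceq0,\ h(x)=0\},$$

where $g:\Re^n\to\mathbb S$ and $h:\Re^n\to\Re^q$ are $C^2$. Given a $C^1$ map $F:\Re^n\to\Re^n$, the semidefinite variational inequality asks for $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ on $X$. Its KKT system, in the unknown $z=(x,U,v)$, is

$$L(z):=F(x)+g'(x)^*U+h'(x)^Tv=0,\qquad (U,-g(x))\in N_0,\qquad h(x)=0, \tag{1.1}$$

where

$$N_0=\{(A,B)\in\mathbb S\times\mathbb S:\ A\succeq0,\ B\succeq0,\ AB=0\}.$$

A pair in $N_0$ is *degenerate* if $A+B$ is singular.

**DEFINITION 1.1 SDC function.** A map $\Phi:\mathbb S\times\mathbb S\to\mathbb S$ is a semidefinite complementarity (SDC) function if its zero set is $N_0$.

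Each SDC function converts (1.1) into the equation

$$H(z):=\big(L(z),\ \Phi(U,-g(x)),\ h(x)\big)=0, \tag{1.2}$$

with merit function $\theta=\frac12\|H\|^2$. Writing $|Z|=(Z^2)^{1/2}$, the standard choices are

$$\Phi_{\min}(A,B)=\tfrac12(A+B-|A-B|),\qquad \Phi_{FB}(A,B)=A+B-(A^2+B^2)^{1/2}.$$

Both are strongly semismooth [17, 19]. They are *metrically equivalent*, that is, their norms agree up to constant factors [3]. Both give nonsingular Newton matrices under the strong second-order condition and constraint nondegeneracy [2, 16], and $\Phi_{FB}$ has a differentiable merit function [21].

For scalar constraints, Qi [14] asked whether the good properties of the Fischer-Burmeister function can be kept without its irrationality, and he found a piecewise linear-rational function that keeps them. For matrices the irrationality is much more serious. If $A$ has exactly one negative eigenvalue, then this eigenvalue is the trace of $\Phi_{\min}(A,0)=\frac12\Phi_{FB}(A,0)$. Hence for $m\ge5$ neither function can be evaluated even by radicals.

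The smoothing Newton methods of [4, 12, 20] also rest on spectral decompositions. Methods that avoid them give up the exact unconstrained reformulation. Interior point methods [1] use polynomial equations, but must enforce semidefiniteness separately. The rational penalty function of [11] requires a sequence of subproblems. Polynomial approximations of $|Z|$ are fast [10], but substituting one into $\Phi_{\min}$ changes the zero set.

Is there an SDC function that has the good properties of $\Phi_{FB}$ and can be evaluated exactly by arithmetic operations and comparisons? Can the number of operations be polynomial in $m$, and independent of eigenvalue gaps and of the distance to $N_0$? To our knowledge no such function has been given. We answer both questions affirmatively.

The starting point is an observation about Qi's function. One Newton step for $\sqrt{a^2+b^2}$, started at $a$, turns $a+b-\sqrt{a^2+b^2}$ into half of his rational piece $2b-b^2/a$. We also apply a fixed number of Newton steps to a square root, from a starting matrix that is exact on $N_0$. The difficulty is to find a rational starting matrix that works for all $(A,B)$, and to keep the sign properties of the derivative.

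Section 2 defines regular pseudo-smooth SDC functions. Section 3 constructs a piecewise rational estimate of $\|\Phi_{\min}\|$. Section 4 contains the main result, Theorem 4.1: there is a regular pseudo-smooth SDC function, metrically equivalent to $\Phi_{\min}$, that is evaluated in $O(m^3\log m)$ operations. Section 5 shows that such a function must depend on the basis, and that it has no analogue for $p$-order cones with $1<p<\infty$, $p\neq2$. Sections 6 and 7 derive nonsingularity, boundedness and convergence results under the usual assumptions, by arguments adapted from [6, 7, 14, 16].

Throughout, an *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. We make no claim about bit complexity or floating point performance.

## 2. Regular Pseudo-Smooth SDC Functions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $B^\dagger$ for the pseudo-inverse, and $A\circ B=\frac12(AB+BA)$. A map is *piecewise rational* if its domain is a finite union of semialgebraic sets, on each of which it is given by quotients of polynomials with nonvanishing denominators. Every map evaluated by a bounded number of operations is piecewise rational.

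We mostly use the variables

$$S=A+B,\qquad Z=A-B,\qquad w=(S,Z),\qquad \rho=\big\|S-|Z|\big\|=2\|\Phi_{\min}(A,B)\|.$$

Let $\Omega=\{\rho>0\}$ be the complement of the null set $N_0$. A dot denotes the derivative in a direction $d=(\dot S,\dot Z)=(\dot A+\dot B,\dot A-\dot B)$.

The maps constructed below are semialgebraic and locally Lipschitz, hence directionally differentiable. Such a map $T$, with Clarke Jacobian $\partial T$, is *strongly semismooth* at $w^*$ if

$$T(w)-T(w^*)-V(w-w^*)=O(\|w-w^*\|^2)\quad\text{for } V\in\partial T(w),\ w\to w^*. \tag{2.1}$$

We use three standard facts.

**(F1)** The set $\partial T(w)d$ is the convex hull of the limits of $T'(w^l)d$, where $w^l\to w$ outside any prescribed null set [5, Proposition 2.6.4]. So it suffices to check (2.1) for $V=T'(w)$ almost everywhere. By Euler's identity, a Lipschitz map that is positively homogeneous of degree one is strongly semismooth at the origin.

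**(F2)** Strong semismoothness is preserved by composition [8]. It holds for maps with locally Lipschitz derivative, for $\|\cdot\|$, for $\max$, and for the eigenvalues of a symmetric matrix [18].

**(F3)** Suppose a map has bounded derivative on an open set and tends to zero at the boundary. Then its extension by zero is Lipschitz.

The next definition is modelled on the scalar one in [13, 14].

**DEFINITION 2.1 Regular pseudo-smooth SDC function.** An SDC function $\Phi$ is *pseudo-smooth* if it is Lipschitz, positively homogeneous, strongly semismooth, and $C^1$ outside the set of degenerate pairs of $N_0$. It is *regular* if the following hold whenever $V\in\partial\Phi(A,B)$ and $V(\dot A,\dot B)=0$.

**(R1)** If $(A,B)\notin N_0$, then $\langle\dot A,\dot B\rangle<0$ unless $\dot A=\dot B=0$.

**(R2)** If $(A,B)\in N_0$, then $A\circ\dot B+B\circ\dot A=0$ and $\langle\dot A,\dot B\rangle\le-2\langle A,\dot BB^\dagger\dot B\rangle$.

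The strict inequality in (R1) is more than $\Phi_{\min}$ and $\Phi_{FB}$ provide. For $m=2$, take $A=\operatorname{diag}(0,2)$, $B=I$, $\dot A=0$ and $\dot B=\operatorname{diag}(1,0)$.

Let $S=\sum s_iu_iu_i^T$ and $Z=\sum z_jv_jv_j^T$ be spectral decompositions. They are used only in proofs. For a scalar function $f$ and $\vartheta\in\Re$, put

$$f(S,Z,\vartheta)=\sum_{i,j}f(s_i,z_j,\vartheta)\,u_iu_i^Tv_jv_j^T .$$

Then

$$\|f(S,Z,\vartheta)\|^2=\sum_{i,j}f(s_i,z_j,\vartheta)^2(u_i^Tv_j)^2,\qquad \sum_{i,j}(u_i^Tv_j)^2=m. \tag{2.2}$$

**LEMMA 2.1.** *Let $f$ be a semialgebraic function of $(s,z,\vartheta)$, or of two of these variables. Suppose that it is positively homogeneous of degree one and analytic off the origin. Then $f(S,Z,\vartheta)$ is Lipschitz and strongly semismooth.*

*Proof.* For symmetric $S,Z$ of any two orders, let

$$f(S,Z,\vartheta;Y)=\sum_{i,j} f(s_i,z_j,\vartheta)u_iu_i^TYv_jv_j^T=\sum_jf(S,z_j,\vartheta)Yv_jv_j^T.$$

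A Lipschitz scalar function induces a Lipschitz function of symmetric matrices. So this expression is Lipschitz in $S$, and likewise in $Z$ and $\vartheta$. It is linear in $Y$ and positively homogeneous in $(S,Z,\vartheta)$.

Fix $(S^*,Z^*,\vartheta^*)$. For each distinct eigenvalue $\lambda$ of $S^*$, choose an orthonormal basis $U_\lambda$, analytic in $S$, of the invariant subspace belonging to the eigenvalues of $S$ near $\lambda$. Choose $V_\zeta$ for $Z$ in the same way. Then

$$f(S,Z,\vartheta)=\sum_{\lambda,\zeta}U_\lambda\, f\big(U_\lambda^TSU_\lambda,\ V_\zeta^TZV_\zeta,\ \vartheta;\ U_\lambda^TV_\zeta\big)\,V_\zeta^T .$$

A term with $(\lambda,\zeta,\vartheta^*)\ne0$ is analytic, by the power series of $f$ at that point. A term with $(\lambda,\zeta,\vartheta^*)=0$ is strongly semismooth at $(S^*,Z^*,\vartheta^*)$ by (F1) and (F2). □

We also need a classical fact, which we prove in order to cover singular equations.

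**LEMMA 2.2.** *For $P,Q\in\mathbb S$, the characteristic polynomial of $P$ and a solution of any consistent equation $PW+WQ=Y$ can be found in $O(m^3)$ operations.*

*Proof.* Run the Lanczos process without normalization. After a breakdown, restart from a nonzero column of the projector onto the remaining subspace. In $O(m^3)$ operations this makes $P$ similar to a direct sum of unreduced tridiagonal blocks, which gives the characteristic polynomial. Do the same for $Q$.

The equation splits into one equation for each pair of blocks. Let their orders be $a\le b$, transposing if necessary. The first $b-1$ columns of the equation express all columns of $W$ as affine functions of the first one, at cost $O(a^2)$ each. The last column is a consistent linear system of order $a$. The cost for the pair is $O(a^2b)$, and these costs sum to $O(m^3)$. □

## 3. A Piecewise Rational Estimate of the Residual

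In this section $a\lesssim b$ means $a\le m^cb$ for an absolute constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We have $\rho=0$ exactly when $S\succeq0$ and $S^2=Z^2$. We measure the two violations separately.

Let $\nu=\max\{0,-\lambda_{\min}(S)\}$. Let $e_k$ be the $k$th elementary symmetric function of $s_1^2,\dots,s_m^2$, with $e_0=1$. For $1\le k\le m$, put $\psi_k=0$ if $e_k=0$. Otherwise put

$$\xi=\sqrt{\frac{e_k}{e_{k-1}}},\qquad \varphi(x)=\frac{(x-1)^2}{x^2+1},\qquad \alpha_\pm=\sum_{i}\varphi(\pm s_i/\xi)^{4m^2},$$

and define $\beta_0,\beta_1,\psi_k$ by

$$\frac{\alpha_\pm-2m}{\alpha_\pm+2m}=\beta_0\pm\beta_1\xi,\qquad \psi_k=\xi\big(\beta_0|\beta_0|+\xi^2\beta_1|\beta_1|\big).$$

Finally, let $\kappa(S)=\sum_k\max\{0,\psi_k\}^2$.

**LEMMA 3.1.** *The function $\kappa$ is $C^1$ and is evaluated in $O(m^3\log m)$ operations. Each $\psi_k$ is strongly semismooth. Moreover,*

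$$\kappa\asymp\nu^2,\qquad \Big|\frac{\partial\kappa}{\partial s_i}\Big|\lesssim\frac{\nu^3}{s_i^2+\nu^2}, \tag{3.1}$$

*where the last quotient is read as zero if $\nu=0$.*

*Proof.* *Evaluation.* The $e_k$ are read from the characteristic polynomial of $S^2$. Treat $\xi$ as a symbol whose square is $e_k/e_{k-1}$. By repeated squaring, compute $\big((x-\xi)^2/(x^2+\xi^2)\big)^{4m^2}$ modulo the characteristic polynomial of $S$. This takes $O(m^2\log m)$ operations for each $k$. The power sums $\operatorname{tr}S^j$, given by Newton's identities, then yield $\alpha_\pm=\alpha_0\pm\alpha_1\xi$, and hence $\beta_0$ and $\beta_1$. The number $\max\{0,\psi_k\}^2$ involves only $\beta_0,\beta_1$ and $\xi^2$.

*Size.* Order the numbers $y_i=s_i^2$ decreasingly. Every $j$-subset of indices has its largest index at least $j$, and every $(j-1)$-subset misses an index at most $j$. Therefore

$$y_je_{j-1}/m\le e_j\le m\,y_je_{j-1}. \tag{3.2}$$

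In particular $\xi/|s_k|\in[m^{-1/2},m^{1/2}]$.

For real $a,b$, the number $a|a|+b|b|$ has the sign of $a+b$ and modulus at least $(a+b)^2/2$. Thus $\psi_k>0$ exactly when $\alpha_+>2m$. In that case $(1+2\nu/\xi)^{4m^2}>2$, so

$$\psi_k>0\ \Longrightarrow\ \xi\le12m^2\nu. \tag{3.3}$$

Since $|\psi_k|\le2\xi$, we get $\kappa\lesssim\nu^2$. If $\nu>0$, choose $k$ with $s_k=-\nu$. Then $\varphi(s_k/\xi)\ge1+m^{-1/2}$, so $\alpha_+\ge4m$ and $\psi_k\ge\xi/18$. Hence $\kappa\gtrsim\nu^2$.

*Derivatives.* Suppose $e_k>0$ and fix $i$. Let $\hat e_j$ be $e_j$ with $y_i$ omitted. For $j\le k$ let $\pi_j=y_i\hat e_{j-1}/e_j\in[0,1]$, with $\pi_0=0$. Then $s_i\,\partial_i\log\xi=\pi_k-\pi_{k-1}$.

For $j\in\{k-1,k\}$, (3.2) gives $\pi_j\le my_i/y_k$. If $i<k$, then (3.2) applied to the remaining variables also gives

$$1-\pi_j\le\frac{\hat e_j}{y_i\hat e_{j-1}}\le \frac{my_k}{y_i}.$$

Thus $|\pi_k-\pi_{k-1}|\le m\min\{y_i/y_k,\,y_k/y_i\}$, and

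$$|\partial_i\log\xi|\lesssim\frac{\xi}{s_i^2+\xi^2}.$$

Since $|\varphi'(x)|\le2/(1+x^2)$, the same bound holds for every $|\partial_i\varphi(\pm s_l/\xi)|$. Since $\sum_l\varphi(\pm s_l/\xi)^{4m^2-1}\le m+\alpha_\pm$, it also holds for $|\partial_i(\beta_0\pm\beta_1\xi)|$. Consequently

$$|\partial_i\psi_k|\lesssim\frac{\xi^2}{s_i^2+\xi^2}. \tag{3.4}$$

Where $e_k>0$, the function $\max\{0,\psi_k\}^2$ is $C^1$ in $S$. Its value is $O(\xi^2)$ and its gradient is $O(\xi)$, so it is $C^1$ everywhere. The derivative bound in (3.1) follows from (3.3) and (3.4).

Finally, regard $\psi_k$ as a function of $s\in\Re^m$. It is Lipschitz by (3.4) and (F3), and its gradient is locally Lipschitz where $e_k>0$. If $e_k(s^*)=0$, then $\xi(s)=O(\|s-s^*\|)$. Euler's identity and (3.4) give

$$\psi_k(s)-\psi_k'(s)(s-s^*)=\psi_k'(s)s^*=O(\|s-s^*\|^2).$$

By (F1) and (F2), $\psi_k$ is strongly semismooth in $S$. □

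For the second violation, let

$$\Delta=S^2-Z^2,\qquad f_0(s,z)=\frac{s^2-z^2}{\sqrt{s^2+z^2}},\qquad r=\|f_0(S,Z)\|,$$

with $f_0(0,0)=0$.

**LEMMA 3.2.** *The equation $S^2W+WZ^2=\Delta$ has a solution with $\|W\|\le\sqrt m$. Every solution satisfies $r^2=\langle\Delta,W\rangle=\|SW\|^2+\|WZ\|^2$. The function $r^2$ is $C^1$, with derivative*

$$2\big\langle\dot\Delta-(S\circ\dot S)W-W(Z\circ\dot Z),\ W\big\rangle. \tag{3.5}$$

*Proof.* In the coordinates $u_i^TWv_j$ the equation is diagonal. This gives the first two statements. It also shows that the solutions are the maximizers in

$$r^2=\max_W\ \big\{2\langle\Delta,W\rangle-\|SW\|^2-\|WZ\|^2\big\}.$$

Put $P=I-W$ and $Q=I+W$. The objective equals $\|S\|^2+\|Z\|^2-\|SP\|^2-\|QZ\|^2$, and the equation reads $S^2P=QZ^2$.

Two maximizers differ by a matrix $Y$ with $SY=0$ and $YZ=0$. The equation then gives $SPY^T=0$ and $Y^TQZ=0$. So $SPP^T$ and $Q^TQZ$ are the same for all maximizers, and hence so is the gradient of the objective in $(S,Z)$. Danskin's theorem on the ball $\|W\|\le\sqrt m$ completes the proof. □

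Put $\tau=\kappa+r^2$. We have $\nu\le\rho$. By (2.2), $\||S|-|Z|\|\le r\le\sqrt2\rho$. Hence

$$\rho\le2\sqrt m\,\nu+r,\qquad \tau\asymp\rho^2. \tag{3.6}$$

We need an estimate of $\rho$ itself, and we may not take the square root of $\tau$. On $\Omega$, let $W_\tau$ be the unique solution of

$$S^2W_\tau+W_\tau Z^2+\tau W_\tau=\Delta, \tag{3.7}$$

and define

$$T=\big(SW_\tau,\ W_\tau Z,\ \tau S(S^2+\tau I)^{-1}\big),\qquad \mathcal N(T)=\frac{\sum_l|T_l|^3}{\sum_lT_l^2}.$$

Here $T_l$ runs through the $3m^2$ entries of $T$. We put $T=0$ on $N_0$ and $\mathcal N(0)=0$.

A Euclidean bound on the derivative of $\mathcal N(T)$ would be too weak for Section 4, so we introduce a local norm. For $\mu>0$ let $C_\mu=(Z^2+\mu^2I)^{1/2}$, with eigenvalues $c_i$. Use an eigenbasis of $Z$, and let $\odot$ be the entrywise product. The derivative of $C_\mu$ in $Z$ is $K_\mu\odot\dot Z$, where

$$(K_\mu)_{ij}=\frac{z_i+z_j}{c_i+c_j}\in(-1,1).$$

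At a point of $\Omega$ define

$$a_\mu=\mu\|C_\mu^{-1/2}\dot ZC_\mu^{-1/2}\|,\qquad [d]=\|\dot S-K_\rho\odot\dot Z\|+a_\rho .$$

Then $[d]\le\|\dot S\|+2\|\dot Z\|$. For $0<\mu\le\mu'$ we have

$$a_\mu\le a_{\mu'}\le\frac{\mu'}{\mu}a_\mu,\qquad \|(K_\mu-K_{\mu'})\odot\dot Z\|\le a_{\mu'}. \tag{3.8}$$

The last bound holds because $|(K_\mu-K_{\mu'})_{ij}|\le2\mu'/(c_i'+c_j')$, where $c_i'$ are the eigenvalues of $C_{\mu'}$. In particular, $\|\dot S-K_\mu\odot\dot Z\|\le[d]$ for $\mu\le\rho$.

**PROPOSITION 3.1.** *There are positive integers $\Lambda_0,\Lambda_1\lesssim1$ such that $t=\Lambda_0\mathcal N(T)$ satisfies*

$$2\rho\le t\le\Lambda_1\rho,\qquad |\dot t|\le\Lambda_1[d]\quad\text{on }\Omega. \tag{3.9}$$

*The function $t$ is positively homogeneous, strongly semismooth, $C^1$ on $\Omega$, and evaluated in $O(m^3\log m)$ operations.*

*Proof.* The operation count and the smoothness of $T$ on $\Omega$ follow from Lemmas 2.2, 3.1 and 3.2. The function $\vartheta=\sqrt\tau$ is the norm of the vector formed by $f_0(S,Z)$ and the numbers $\max\{0,\psi_k\}$, so it is strongly semismooth. The components of $T$ come from the functions

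$$\frac{s(s^2-z^2)}{s^2+z^2+\vartheta^2},\qquad \frac{z(s^2-z^2)}{s^2+z^2+\vartheta^2},\qquad \frac{\vartheta^2s}{s^2+\vartheta^2}.$$

By Lemma 2.1, $T$ is strongly semismooth. The function $\mathcal N$ is positively homogeneous, and off the origin its gradient is locally Lipschitz with norm at most $5$. Also $\mathcal N(T)\asymp\|T\|$. It remains to prove that $\|T\|\asymp\rho$ and $\|\dot T\|\lesssim[d]$. By homogeneity we may assume that $\rho=1$ at the point considered, so that $\tau\asymp1$.

*Size of $T$.* By (2.2), $\|SW_\tau\|^2+\|W_\tau Z\|^2\le r^2$, and so $\|T\|\lesssim1$. If $\nu\ge1/(4\sqrt m)$, the third component has an eigenvalue of modulus $\tau\nu/(\nu^2+\tau)\gtrsim1$.

Otherwise $r\ge1/2$ by (3.6). In the sum (2.2) for $r^2$, the terms with $s_i^2+z_j^2\le1/(8m)$ contribute at most $1/8$. Each other term appears in $\|SW_\tau\|^2+\|W_\tau Z\|^2$ with the factor $(s_i^2+z_j^2)^2/(s_i^2+z_j^2+\tau)^2\gtrsim1$. Hence $\|T\|\gtrsim1$ in both cases.

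*Removing a rotation.* Let $[d]\le1$. Put

$$C=(Z^2+I)^{1/2},\qquad \hat S=(S^2+I)^{1/2},\qquad R=S-C.$$

Then $\|R\|\lesssim1$, $\|\dot R\|\le1$ and $\|C^{-1/2}\dot ZC^{-1/2}\|\le1$.

In an eigenbasis of $Z$, define a skew matrix $\Theta$ by $\Theta_{ij}=\dot Z_{ij}/(z_j-z_i)$ if $c_i/c_j\notin[1/2,2]$, and $\Theta_{ij}=0$ otherwise. In the first case $|z_i-z_j|\ge|c_i-c_j|\ge\frac12\sqrt{c_ic_j}$. So $\|\Theta\|\le2$.

The map $T$ commutes with simultaneous orthogonal conjugation of $S$ and $Z$. Therefore its derivative in the direction $(\Theta S-S\Theta,\ \Theta Z-Z\Theta)$ has norm at most $4\|T\|\lesssim1$. Subtract this direction from $d$. This changes $\dot R$ by $\Theta R-R\Theta$, and it deletes the entries of $\dot Z$ with $c_i/c_j\notin[1/2,2]$. For the new direction,

$$\|\dot R\|,\quad \|C^{-1}\dot Z\|,\quad \|C^{-1}\dot C\|,\quad \|\hat S^{-1}\dot S\|\ \lesssim\ 1. \tag{3.10}$$

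The last bound follows from $\dot S=\dot C+\dot R$ and $\|\hat S^{-1}C\|=\|\hat S^{-1}(S-R)\|\lesssim1$.

*The remaining direction.* Since $\nu\le1$, (3.1) and (3.10) give

$$|\dot\kappa|=\Big|\sum_i\frac{\partial\kappa}{\partial s_i}\,u_i^T\dot Su_i\Big|\lesssim1.$$

Call a matrix *controlled* if it equals $\hat SY_1+Y_2C$ with $\|Y_1\|,\|Y_2\|\lesssim1$. The inner product of such a matrix with any $W$ has modulus $\lesssim\|\hat SW\|+\|WC\|$. From $\Delta=SR+RC+I$ we obtain

$$\dot\Delta=\dot SR+S\dot R+\dot RC+R\dot C,$$

which is controlled by (3.10).

Let $W$ be either $W_\tau$ or the bounded solution in Lemma 3.2. In both cases $\|\hat SW\|+\|WC\|\lesssim1$. By (3.10), the four matrices

$$\dot SSW,\qquad S(\dot S\hat S^{-1})(\hat SW),\qquad WZ\dot Z,\qquad (WC)(C^{-1}\dot Z)Z$$

are controlled. Hence so are $(S\circ\dot S)W$ and $W(Z\circ\dot Z)$. Now (3.5) gives $|\dot\tau|\lesssim1$.

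Differentiating (3.7) shows that $S^2\dot W_\tau+\dot W_\tau Z^2+\tau\dot W_\tau$ is controlled. Take its inner product with $\dot W_\tau$. Since $\tau\asymp1$, we get $\|\hat S\dot W_\tau\|+\|\dot W_\tau C\|\lesssim1$. With (3.10), this bounds the derivatives of $SW_\tau$ and $W_\tau Z$. The third component of $T$ is the real part of $\tau(S-\mathrm i\sqrt\tau I)^{-1}$. Its derivative is $\lesssim1$ by (3.10), $\tau\asymp1$ and $|\dot\tau|\lesssim1$. □

## 4. A Piecewise Rational Regular Pseudo-Smooth SDC Function

Fix $\eta\in(0,1/2]$. Let $\Lambda$ be the least power of two with $\Lambda\ge\max\{\Lambda_1,32m/\eta\}$, and define $\delta$ and $\ell$ by

$$\delta=\Lambda^{-4},\qquad 2^\ell=\Lambda^6.$$

Given a positive function $\mu$ on $\Omega$, let

$$M_0=S+tI,\qquad 2M_k\circ M_{k+1}=M_k^2+Z^2+\mu^2I,\qquad \Psi[\mu]=S-M_{2\ell+1}. \tag{4.1}$$

This is Newton's method for the square root $C_\mu$; see [9]. The matrix $S-C_\mu$ is, up to scaling, the Chen-Harker-Kanzow-Smale smoothing of $\Phi_{\min}$ used in [4]. The idea of tying the smoothing parameter to the residual comes from smoothing Newton methods [15].

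We use (4.1) twice:

$$\mu_1=\delta t,\quad \Psi_1=\Psi[\mu_1],\qquad \mu_2=\delta\|\Psi_1\|,\quad \Psi_2=\Psi[\mu_2],\qquad \Phi=\tfrac12\Psi_2. \tag{4.2}$$

On $N_0$, which is recognized by $\tau=0$, all these quantities are set to zero. Only $\mu_2^2$ enters (4.1), so no square root is taken. The second pass makes the smoothing parameter vary slowly along the level sets of $\Phi$, which is what gives regularity.

**THEOREM 4.1.** *The function $\Phi$ in (4.2) is a piecewise rational regular pseudo-smooth SDC function. Moreover:*

(i) *it is evaluated exactly in $O(m^3\log(m/\eta))$ operations, with rational constants;*

(ii) *$\|\Phi-\Phi_{\min}\|\le\eta\|\Phi_{\min}\|$ everywhere;*

(iii) *the map $(A,B)\mapsto A+B-\Phi(A,B)$ is nonexpansive;*

(iv) *$\|\Phi\|^2$ is continuously differentiable everywhere.*

We first prove two lemmas. In both, $\mu$ is a $C^1$ function on $\Omega$ with

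$$\delta\rho/2\le\mu\le\rho,\qquad \sqrt m\,|\dot\mu|\le[d]. \tag{4.3}$$

We write $C=C_\mu$ and $E_k=M_k-C$, and we extend $\mu$ and $E_k$ by zero to $N_0$.

**LEMMA 4.1.** *Each $E_k$ is Lipschitz and satisfies $0\preceq E_k\preceq2tI$. On $\Omega$, the matrix $E=E_{2\ell+1}$ satisfies*

$$\|E\|_2\le\mu,\qquad \|C^{1/2}\dot EC^{1/2}\|\le\delta^2\mu\,[d].$$

*Proof.* We have $E_0=(S-|Z|)-(C-|Z|)+tI$ and $t\ge2\rho$. So $0\preceq E_0\preceq2tI$. The iteration is equivalent to

$$2M_k\circ E_{k+1}=E_k^2. \tag{4.4}$$

For $M\succ0$, the solution of $2M\circ Y=P$ is $\int_0^\infty e^{-sM}Pe^{-sM}\,ds$, which is monotone in $P$. Put $x_k=\|E_k\|_2/\mu$. If $E_k\succeq0$, then

$$0\preceq E_k^2\preceq\frac{\mu x_k^2}{1+x_k}(E_k+\mu I)\preceq\frac{\mu x_k^2}{1+x_k}M_k .$$

By induction, $E_{k+1}\succeq0$ and $x_{k+1}\le\frac12\min\{x_k,x_k^2\}$. Since $x_0\le4\Lambda^5\le2^\ell-1$, we obtain

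$$x_\ell\le1,\qquad x_{2\ell}\le2^{1-2^\ell}. \tag{4.5}$$

Differentiating (4.4) gives

$$M_k\circ\dot E_{k+1}=E_k\circ\dot E_k-\dot M_k\circ E_{k+1}=(E_k-E_{k+1})\circ\dot E_k-E_{k+1}\circ\dot C. \tag{4.6}$$

For $M\succ0$ and symmetric $P,Q$ we use two estimates:

$$M\circ Y=P\ \Longrightarrow\ \|M^{1/2}YM^{1/2}\|\le\|P\|,$$

$$M\circ Y=P\circ Q\ \Longrightarrow\ \|M^{1/2}YM^{1/2}\|\le2\|M^{1/2}PM^{1/2}\|\,\|M^{-1/2}QM^{-1/2}\|.$$

In an eigenbasis of $M$, with eigenvalues $\lambda_i$, they follow from $2\sqrt{\lambda_i\lambda_j}\le\lambda_i+\lambda_j$ and $\sqrt{\lambda_i\lambda_j}/(\lambda_i+\lambda_j)\le\sqrt{\lambda_i/\lambda_j}$, respectively.

Let $[d]=1$. Put $b_0=\|\dot E_0\|$, and $b_k=\|C^{1/2}\dot E_kC^{1/2}\|/\mu$ for $k\ge1$. Then $\|\dot E_k\|\le b_k$. Since $\dot C=K_\mu\odot\dot Z+\mu\dot\mu C^{-1}$, the bounds (3.8), (3.9) and (4.3) give

$$b_0\le2+\sqrt m\,\Lambda\le2^\ell,\qquad \mu\|C^{-1/2}\dot CC^{-1/2}\|\le2 .$$

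The first estimate, applied to (4.4), gives $\|M_k^{1/2}E_{k+1}M_k^{1/2}\|\le\frac12\sqrt m\,\mu^2x_k^2$. Also $C\preceq M_k$ and $\|E_k-E_{k+1}\|_2\le\mu x_k$. Applying the two estimates to the two terms on the right of (4.6), we find

$$b_{k+1}\le x_kb_k+2\sqrt m\,x_k^2\le x_k(b_k+2^\ell).$$

Since $1+x_k\le2^\ell$, it follows that $b_k+2^\ell\le2^{k\ell+\ell+1}$. So $E_k$ is Lipschitz by (F3). Finally, (4.5) and $\ell\ge36$ give

$$b_{2\ell+1}\le2^{2\ell^2+\ell+2-2^\ell}\le2^{-2\ell}\le\delta^2 .\qquad\square$$

**LEMMA 4.2.** *If $\mu$ is also strongly semismooth, then so is $\Psi[\mu]$.*

*Proof.* By Lemma 2.1 and Proposition 3.1, $C$ and $E_0$ are strongly semismooth. Suppose that $E_k$, and hence $M_k=C+E_k$, is strongly semismooth. On $\Omega$, the matrix $E_{k+1}$ is an analytic function of $(M_k,E_k)$. So we need only consider a point $w^*=(S^*,Z^*)$ with $\rho=0$. There $M_k=S^*$ and $E_k=0$.

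Let $w\in\Omega$ tend to $w^*$, and put $d=w-w^*$ and $\varepsilon=\|d\|$. Then $\rho=O(\varepsilon)$, both $E_k$ and $E_{k+1}$ are $O(\rho)$, and

$$\dot E_k=E_k+O(\varepsilon^2),\qquad \dot M_k=M_k-S^*+O(\varepsilon^2).$$

Write $Y=E_{k+1}$. From (4.4) and (4.6),

$$M_k\circ(\dot Y-Y)=S^*\circ Y+O(\rho\varepsilon^2). \tag{4.7}$$

Use an eigenbasis of $M_k=S^*+O(\varepsilon)$. Let block $1$ correspond to the eigenvalues near the positive eigenvalues of $S^*$, and block $0$ to the others. All eigenvalues are at least $\delta\rho/2$.

We have $S^*_{10}=O(\varepsilon)$. The rank of $S^*$ is the size of block $1$, so $S^*_{00}=S^*_{01}(S^*_{11})^{-1}S^*_{10}=O(\varepsilon^2)$. By (4.4), $Y_{00}=O(\rho)$ and the other blocks of $Y$ are $O(\rho^2)$.

Hence the $00$ block of the right side of (4.7) is $O(\rho\varepsilon^2)$, and its other blocks are $O(\varepsilon^2)$. Solving (4.7) entry by entry gives $\dot Y-Y=O(\varepsilon^2)$. By (F1), $E_{k+1}$ is strongly semismooth at $w^*$. The lemma follows by induction. □

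*Proof of Theorem 4.1.* Let $\mu$ satisfy (4.3). By Lemma 4.1,

$$\|\Psi[\mu]-(S-|Z|)\|\le2\sqrt m\,\mu \tag{4.8}$$

and $\dot\Psi[\mu]=\dot S-K_\mu\odot\dot Z-J$, where $J=\mu\dot\mu C^{-1}+\dot E$ satisfies

$$\|J\|\le\gamma:=\frac{\|C^{1/2}JC^{1/2}\|}{\mu}\le\sqrt m\,|\dot\mu|+\delta^2[d]. \tag{4.9}$$

We write $J_i$ and $\gamma_i$ when $\mu=\mu_i$.

*Step 1. Accuracy and cost.* By (3.9), $\mu_1$ satisfies (4.3). Since $2\sqrt m\,\mu_1\le\eta\rho$, (4.8) gives $\rho/2\le\|\Psi_1\|\le3\rho/2$. Thus

$$\delta\rho/2\le\mu_2\le\mu_1\le2\Lambda\mu_2 .$$

By (4.9), $\gamma_1\le\Lambda^{-2}[d]$. So $\|\dot\Psi_1\|\le2[d]$ and $|\dot\mu_2|\le\delta\|\dot\Psi_1\|\le2\delta[d]$. Therefore $\mu_2$ also satisfies (4.3), and $\gamma_2\le\Lambda^{-2}[d]$.

Now (4.8) proves (ii), so $\Phi$ is an SDC function. Proposition 3.1 and Lemma 2.2 prove (i), because $\ell=O(\log(m/\eta))$.

*Step 2. Smoothness.* The function $\Phi$ is positively homogeneous, Lipschitz, and $C^1$ on $\Omega$. Two applications of Lemma 4.2 show that it is strongly semismooth. On $\Omega$ we have $\|\Phi\|^2=O(\rho^2)$, with gradient $O(\rho)$. This proves (iv).

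Let $M=M_{2\ell+1}=S-2\Phi\succeq0$ be the last iterate of the second pass. By (4.1),

$$M^2=Z^2+\Gamma,\qquad \Gamma=\mu_2^2I+(E_{2\ell+1}-E_{2\ell})^2. \tag{4.10}$$

By the same argument as for (iv), $\Gamma$ is $C^1$ everywhere, and it vanishes on $N_0$ together with its derivative. At a nondegenerate pair of $N_0$ the matrix $Z$ is nonsingular. So $M=(Z^2+\Gamma)^{1/2}$ is $C^1$ near that pair. Hence $\Phi$ is pseudo-smooth.

*Step 3. The basic inequality on $\Omega$.* Put $a=a_{\mu_2}$ and $y=\|\dot\Psi_2\|$. By (3.8),

$$[d]\le\|\dot S-K_{\mu_2}\odot\dot Z\|+2a_\rho\le y+\gamma_2+4a/\delta.$$

Since $\gamma_2\le[d]/2$, we get $[d]\le8\Lambda^4(a+y)$. Using (3.8) again,

$$\|\dot\Psi_1\|\le y+a_{\mu_1}+\gamma_1+\gamma_2\le y+2\Lambda a+16\Lambda^2(a+y)\le17\Lambda^2(a+y).$$

Substituting these two bounds into (4.9) gives

$$\gamma_2\le\big(17\sqrt m\,\Lambda^{-2}+8\Lambda^{-4}\big)(a+y)\le(a+y)/8 .$$

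From now on write $\mu=\mu_2$ and $K=K_{\mu_2}$. We have $|\langle K\odot\dot Z,J_2\rangle|\le a\gamma_2$ and $2a\gamma_2+\gamma_2^2\le(a^2+y^2)/2$. Hence

$$4\langle\dot A-\dot\Phi,\dot B-\dot\Phi\rangle=\|K\odot\dot Z+J_2\|^2-\|\dot Z\|^2\le-\sum_{i,j}(1-K_{ij}^2)\dot Z_{ij}^2+\frac{a^2+y^2}{2}.$$

Since $y=2\|\dot\Phi\|$, this can be written as

$$\|\dot A+\dot B-\dot\Phi\|^2-\|\dot A\|^2-\|\dot B\|^2\le-\frac12\sum_{i,j}\omega_{ij}\dot Z_{ij}^2,\qquad \omega_{ij}=1-K_{ij}^2-\frac{\mu^2}{2c_ic_j}. \tag{4.11}$$

Write $z_i=\mu\sinh\chi_i$. Then $K_{ij}=\tanh\frac12(\chi_i+\chi_j)$, and

$$1-K_{ij}^2=\frac1{\cosh^2\frac12(\chi_i+\chi_j)}\ge\frac1{\cosh\chi_i\cosh\chi_j}=\frac{\mu^2}{c_ic_j}.$$

So every $\omega_{ij}$ is positive, and (4.11) proves (iii).

If $\dot\Phi=0$, the left side of (4.11) is $2\langle\dot A,\dot B\rangle$. It is negative unless $\dot Z=0$. In that case $\dot A=\dot B$ and $\|\dot A\|^2\le0$. This proves (R1).

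*Step 4. Points of $N_0$.* Fix $(A,B)\in N_0$ and a direction $d$. Let $Y$ be a limit of $\dot\Phi$ along points of $\Omega$ tending to $(A,B)$. We may assume that the eigenbases converge. Differentiating (4.10) and passing to the limit gives $S\circ(\dot S-2Y)=Z\circ\dot Z$, that is,

$$S\circ Y=A\circ\dot B+B\circ\dot A. \tag{4.12}$$

In (4.11), keep only the terms whose limiting eigenvalues have opposite signs. Since $\mu\to0$,

$$\|\dot A+\dot B-Y\|^2-\|\dot A\|^2-\|\dot B\|^2\le-4\sum_{z_i>0>z_j}\frac{z_i|z_j|}{(z_i+|z_j|)^2}\,\dot Z_{ij}^2 . \tag{4.13}$$

The right side does not depend on the choice of eigenbasis. The matrices $Y$ satisfying (4.12) and (4.13) form a convex set. By (F1), this set contains $\partial\Phi(A,B)d$.

Now suppose that $Y=0$ belongs to it. Then (4.12) is the equation in (R2). Since $A$ and $B$ are the positive and negative parts of $Z$, this equation gives $\dot Z_{ij}=-(z_i+|z_j|)\dot B_{ij}/|z_j|$ for $z_i>0>z_j$. So (4.13) becomes

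$$\langle\dot A,\dot B\rangle\le-2\sum_{z_i>0>z_j}\frac{z_i}{|z_j|}\dot B_{ij}^2=-2\langle A,\dot BB^\dagger\dot B\rangle .$$

This proves (R2). □

*Remark 4.1.* At points with $Z$ nonsingular, $\Phi_{\min}$ satisfies (4.10) and (4.11) with $\mu=0$ and $\Gamma=0$. So Step 4 also gives the known fact [16] that $\Phi_{\min}$ satisfies (R2).

*Remark 4.2.* Suppose $A$ and $B$ lie in a subspace of $\mathbb S$ that contains $I$ and is closed under $\circ$. Then all $M_k$, and hence $\Phi(A,B)$, lie in that subspace. In particular, $\Phi$ preserves block diagonal structure.

## 5. Two Nonexistence Results

The functions $\Phi_{\min}$ and $\Phi_{FB}$ are *equivariant*: they satisfy $\Phi(QAQ^T,QBQ^T)=Q\Phi(A,B)Q^T$ for all orthogonal $Q$. Our construction breaks this symmetry in one place, the function $\mathcal N$. Taking for $t$ a suitable multiple of $\sqrt\tau$ would restore it, at the price of one scalar square root. The next theorem shows that some irrational step is then unavoidable.

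**THEOREM 5.1.** *For $m\ge2$, no Lipschitz piecewise rational SDC function is both equivariant and metrically equivalent to $\Phi_{\min}$.*

*Proof.* Suppose that $\Phi$ is such a function. Let $\mathcal T\subset\mathbb S$ be the plane of matrices whose leading $2\times2$ block has trace zero and whose other entries vanish. No nonzero pair in $\mathcal T^2$ lies in $N_0$. So there is $c>0$ with

$$\|\Phi(w)\|\ge c\|w\|\quad\text{on }\mathcal T^2. \tag{5.1}$$

Equivariance under $\operatorname{diag}(I_2,-I_{m-2})$ shows that $\Phi(w)$ is block diagonal for $w\in\mathcal T^2$. Write $\Phi=\Phi_1+\Phi_2$, where $\Phi_1\in\mathcal T$ and the leading block of $\Phi_2$ is a multiple of $I_2$. The map $\Phi_2$ is invariant under rotations of the first coordinate plane. The rotation by $\pi/2$ acts on $\mathcal T$ as $-1$, so $\Phi_1$ is odd.

There is a nonzero polynomial $P$ on $\mathcal T^2$ such that $\Phi_2$ agrees with a rational map on each component of $\{P\ne0\}$. Each of these rational maps is invariant under small rotations on an open set. By the identity theorem it is invariant under all rotations, and hence it is even.

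If $P(w)\ne0$, then $sw$ stays in one component for small $s>0$. So $\Phi_2(sw)$ agrees there with an even rational function of $s$ that is $O(s)$. It is therefore $O(s^2)$. Such $w$ are dense and $\Phi_2$ is Lipschitz, so $\Phi_2(w)=o(\|w\|)$ as $w\to0$.

By the Borsuk-Ulam theorem, the continuous odd map $\Phi_1:\Re^4\to\Re^2$ has a zero on every sphere about the origin. At these zeros $\Phi(w)=o(\|w\|)$, contrary to (5.1). □

For a closed convex cone $\mathcal K$ with projection $\Pi_{\mathcal K}$, the role of $\Phi_{\min}$ is played by $a-\Pi_{\mathcal K}(a-b)$. Taking $p$ rational in the next result shows that Theorem 4.1 does not extend to all semialgebraic cones.

**PROPOSITION 5.1.** *Let $n\ge3$, $1<p<\infty$, $p\ne2$, and $\mathcal K=\{x\in\Re^n:x_1\ge\|(x_2,\dots,x_n)\|_p\}$. No piecewise rational map is metrically equivalent to $a-\Pi_{\mathcal K}(a-b)$.*

*Proof.* The norm of this residual is $\operatorname{dist}(a,\mathcal K)$ at $(a,0)$, and $\operatorname{dist}(b,\mathcal K^*)$ at $(0,b)$. One of $\mathcal K$ and its dual $\mathcal K^*$ is the cone of order $p'$ for some $p'\in(1,2)$. The distance from $(1,1,s,0,\dots,0)$ to that cone has exact order $s^{p'}$ as $s\downarrow0$. Along a line, a piecewise rational map is rational for small $s>0$. So its norm either vanishes there or has integer order. □

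## 6. Nonsingularity and Boundedness of Level Sets

From now on, $H$ is defined by (1.2) with the function of Theorem 4.1 and $\eta=1/2$. For a linear map $V:\mathbb S\times\mathbb S\to\mathbb S$, define the Newton matrix

$$G(z,V)(\dot x,\dot U,\dot v)=\big(L_x'(z)\dot x+g'(x)^*\dot U+h'(x)^T\dot v,\ \ V(\dot U,\dot B),\ \ h'(x)\dot x\big),$$

where $B=-g(x)$ and $\dot B=-g'(x)\dot x$. By Theorem 4.1(iv), $\theta$ is $C^1$. Its gradient is $G(z,V)^*H(z)$, where $V=\Phi'(U,B)$ if $(U,B)\notin N_0$, and $V$ is arbitrary otherwise.

The following conditions are those of [16].

**DEFINITION 6.1 Strong second-order condition and nondegeneracy.** Let $(U,B)\in N_0$, and let $P$ be the orthogonal projector onto $\ker B$. The strong second-order condition holds at $z$ if

$$\dot x^TL_x'(z)\dot x+2\langle U,\dot BB^\dagger\dot B\rangle>0$$

for all $\dot x\ne0$ with $h'(x)\dot x=0$ and $U\dot BP=0$. Constraint nondegeneracy holds at $z$ if $g'(x)^*\dot U+h'(x)^T\dot v=0$ and $B\dot U=0$ together imply $(\dot U,\dot v)=0$.

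**THEOREM 6.1.** *The matrix $G(z,V)$ is nonsingular in each of the following cases.*

(i) *$(U,B)\in N_0$, both conditions of Definition 6.1 hold, and $V\in\partial\Phi(U,B)\cup\partial\Phi_{\min}(U,B)$.*

(ii) *$(U,B)\notin N_0$, $V=\Phi'(U,B)$, $L_x'(z)$ is positive semidefinite, $(g'(x),h'(x))$ is injective, and $h'(x)$ is onto.*

*Proof.* Let $(\dot x,\dot U,\dot v)$ be in the kernel. Multiplying the first equation by $\dot x$ gives

$$\dot x^TL_x'(z)\dot x=\langle\dot U,\dot B\rangle. \tag{6.1}$$

In case (i), (R2) gives $U\circ\dot B+B\circ\dot U=0$. Compressing to $\ker B$ yields $U\circ(P\dot BP)=0$. Since $U\succeq0$, it follows that $U\dot BP=0$. The inequality in (R2), (6.1) and the second-order condition now force $\dot x=0$. Then $B\circ\dot U=0$, so $B\dot U=0$, and nondegeneracy gives $(\dot U,\dot v)=0$.

In case (ii), (6.1) and (R1) give $\dot U=\dot B=0$. Injectivity gives $\dot x=0$, and surjectivity gives $\dot v=0$. □

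**THEOREM 6.2.** *Suppose that $g$ and $h$ are affine, $h'$ is onto, $X$ is bounded, and $g(\hat x)\prec0$ for some $\hat x\in X$.*

(i) *There is $\epsilon_0>0$, depending only on $g$ and $h$, such that $\{z:\|H(z)\|\le\epsilon\}$ is bounded for $\epsilon<\epsilon_0$.*

(ii) *If $F$ is monotone, then every stationary point of $\theta$ solves (1.1).*

*Proof.* (i) Let $\mathcal D$ be the compact set of unit pairs $(\bar U,\bar v)$ with $\bar U\succeq0$ and $g'^*\bar U+h'^T\bar v=0$. Since $h'$ is onto, $\bar U\ne0$ on $\mathcal D$. Choose $\epsilon_0>0$ such that $\langle\bar U,g(\hat x)\rangle\le-3\epsilon_0$ on $\mathcal D$.

Let $\|H(z)\|\le\epsilon$ and $Y=\Phi_{\min}(U,-g(x))$. Then $\|Y\|\le2\epsilon$ and $(U-Y,-g(x)-Y)\in N_0$. So $g(x)\preceq2\epsilon I$ and $\|h(x)\|\le\epsilon$. These inequalities define a closed convex set with the same recession cone as $X$. Hence $x$ is bounded.

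Suppose the multipliers are unbounded along a sequence. Normalizing them and taking limits gives $(\bar U,\bar v)\in\mathcal D$, $\bar x$ and $\bar Y$ with $\langle\bar U,g(\bar x)+\bar Y\rangle=0$. The function $\langle\bar U,g(\cdot)\rangle+\bar v^Th(\cdot)$ is constant. It is at least $-3\epsilon$ at $\bar x$ and at most $-3\epsilon_0$ at $\hat x$. Thus $\epsilon\ge\epsilon_0$.

(ii) Since $X$ is nonempty and bounded, $(g',h')$ is injective. Let $G(z,V)^*H(z)=0$. If $\Phi(U,B)\ne0$, then Theorem 6.1(ii) gives $H(z)=0$, a contradiction. So $\Phi(U,B)=0$. Stationarity in $U$ and $v$ then gives $g'L(z)=0$ and $h'L(z)=0$, whence $L(z)=0$. Stationarity in $x$ gives $h'^Th(x)=0$, whence $h(x)=0$. □

## 7. A Generalized Damped Newton Method with Rational Operations

Outside $N_0$, let $V(A,B)=\Phi'(A,B)$. The chain rule computes it in polynomially many operations. The derivative of $r^2$ is (3.5). The terms of $\kappa$ with $e_k=0$ have zero gradient, and the other terms are explicit. The remaining steps are explicit formulas or nonsingular linear equations.

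On $N_0$, let $P$ be the orthogonal projector onto $\ker S$. Define $V(A,B)d$ as the unique solution $Y$ of (4.12) with $PYP=P\dot AP$. This map is also computed in polynomially many operations. It is the limit of $\Phi_{\min}'(A,B+sI)$ as $s\downarrow0$, so it belongs to $\partial\Phi_{\min}(A,B)$.

Put $G(z)=G\big(z,V(U,-g(x))\big)$. We use the line search scheme of [6, 14].

**ALGORITHM 1.**

Step 1. Choose $z^0$ and $\sigma\in(0,1/2)$, and set $k=0$.

Step 2. Stop if $\nabla\theta(z^k)=0$. Otherwise solve $G(z^k)d^k=-H(z^k)$. If $G(z^k)$ is singular, or if $\langle\nabla\theta(z^k),d^k\rangle>-\sigma\|d^k\|^4$, take $d^k=-\nabla\theta(z^k)$ instead.

Step 3. If $\theta(z^k+d^k)\le\sigma\theta(z^k)$, take $\alpha_k=1$. Otherwise take the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ with

$$\theta(z^k+\alpha_kd^k)\le\theta(z^k)+\sigma\alpha_k\langle\nabla\theta(z^k),d^k\rangle .$$

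Step 4. Set $z^{k+1}=z^k+\alpha_kd^k$, increase $k$ by one, and return to Step 2.

Apart from evaluating the data and their derivatives, each iteration consists of finitely many operations. If the data are polynomials with rational coefficients, and $z^0$ and $\sigma$ are rational, then all iterates are rational.

**THEOREM 7.1.** *Let $\{z^k\}$ be an infinite sequence generated by Algorithm 1.*

(i) *Every accumulation point is a stationary point of $\theta$.*

(ii) *Suppose that $F$ is monotone, the assumptions of Theorem 6.2 hold, and $\|H(z^0)\|<\epsilon_0$. Then $\{z^k\}$ is bounded, and all its accumulation points solve (1.1).*

(iii) *Suppose that an accumulation point $z^*$ solves (1.1) and satisfies both conditions of Definition 6.1. Then $z^k\to z^*$ Q-superlinearly. The rate is Q-quadratic if $F'$, $g''$ and $h''$ are Lipschitz near $z^*$.*

*Proof.* The values $\theta(z^k)$ decrease. If the first test in Step 3 succeeds infinitely often, then $\theta(z^k)\to0$ and (i) follows. Otherwise the method is eventually an Armijo descent method. An accepted Newton direction satisfies $\langle\nabla\theta,d^k\rangle=-2\theta$ and $\|d^k\|^4\le2\theta/\sigma$. So near a nonstationary point the directions are bounded, and their slopes are bounded above by a negative constant. The usual Armijo argument excludes such an accumulation point. This proves (i), and (ii) follows from Theorem 6.2.

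For (iii), every limit of $V(U,-g(x))$ as $z\to z^*$ lies in $\partial\Phi$ or in $\partial\Phi_{\min}$ at $(U^*,-g(x^*))$. By Theorem 6.1(i), $G(z)^{-1}$ is bounded near $z^*$. Both $\Phi$ and $\Phi_{\min}$ are strongly semismooth, and they agree on $N_0$. Hence

$$H(z)-G(z)(z-z^*)=o(\|z-z^*\|),$$

with $O(\|z-z^*\|^2)$ under the Lipschitz assumption. The Newton direction $d$ therefore satisfies the same estimate for $z+d-z^*$. Also, $\|H(z)\|$ and $\|d\|$ have the exact order of $\|z-z^*\|$. So near $z^*$, Steps 2 and 3 accept the full Newton step, and (iii) follows. □

*Remark 7.1.* If $x^0\in X$ and $z^0=(x^0,0,0)$, then $\|H(z^0)\|=\|F(x^0)\|$. The starting condition in (ii) then holds after $F$ is multiplied by a sufficiently small positive constant. This scaling does not change the solutions of the variational inequality.

## 8. Concluding Remarks

Eigenvalues and matrix square roots are not needed in a semismooth reformulation of semidefinite complementarity. A piecewise rational function has all of the following: the exact zero set, metric equivalence to the minimum function, strong semismoothness, a smooth merit function, and nonsingular Newton matrices under the usual conditions. Any such function depends on the basis, and the result fails for the $p$-order cones of Proposition 5.1.

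The constants in our construction are large. Eigenvalues can be approximated to working precision at a cost of comparable order, so the gain established here is exactness and not speed. Whether a numerically stable function with the same properties can compete with a spectral decomposition remains open.
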